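# Forwarding without Linearization: Dynamic Feedback Makes Any Local Stabilizer of a Strict Feedforward System Global

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrator forwarding has recently been used to park the unicycle and the Dubins vehicle. Global designs for feedforward systems rely on the Jacobian linearization or on growth conditions. We show that, with dynamic feedback, neither is needed. Every continuous strict feedforward system that has a continuous local stabilizer is globally asymptotically stabilized, with arbitrarily small control, by an explicit time-invariant compensator whose $n$ states are confined to a compact set. The control equals the local law after a finite time, so deadbeat convergence is inherited. The result extends to nonexpansive diagonal terms and to row-wise uncertainty that the local law tolerates. Memory cannot be avoided in general. For each $n\ge7$ we construct a smooth multi-input strict feedforward system that a linear law stabilizes locally, but that no continuous static feedback stabilizes globally. Every confined compensator that stabilizes it globally has at least $\lfloor (n-4)/3\rfloor$ states.

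## I. Introduction

Forwarding is the counterpart of backstepping for upper-triangular systems. Krstić, Todorovski, Kim, and Astolfi [1] found that both methods apply to the unicycle in polar coordinates, and that forwarding nearly reproduces the backstepping deadbeat law for the Dubins vehicle [2]. Their angular subsystem has a controllable linearization. Once that property is lost, the two theories differ. Qian and Lin [3] showed that a chain of odd power integrators remains globally stabilizable under every $C^1$ lower-triangular perturbation that vanishes at the origin. Forwarding has had no result of comparable generality.

Its foundations are the nested saturations of Teel [4] and the Lyapunov constructions of Mazenc and Praly [5] and of Sepulchre et al. [6]. These recursions rely on exponential stability of the loop closed at the previous step. Krstić [7] obtained closed-form laws for subclasses, Marconi and Isidori [8] allowed uncertain parameters, and Praly et al. [9] gave a dynamic version. Benachour et al. [10] prescribed the first-order approximation of the controller. Uncontrollable linearizations were treated by Tsinias and Tzamtzi [11] and by Ding et al. [12], for power integrators whose perturbations obey order conditions.

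Each of these results extends one particular local mechanism to the whole state space. This leaves open what the feedforward structure contributes by itself: *does local stabilizability imply global stabilizability?*

We answer this question for continuous time-invariant feedback. With $n$ controller states the answer is yes, whatever the local law (Theorem 1), and this persists under row-wise uncertainty (Theorem 2). With static feedback the answer is no. Among compensators whose state is confined to a compact set, the worst-case order is linear in $n$ (Theorem 3).

Our compensator runs a copy of the plant, in the spirit of the control with a guide of Krasovskii and Subbotin [13]. Teel and Kapoor [14] also use a plant model to retain a local controller, but they assume that a global controller is already available. The lower bound builds on an idea of Coron and Praly [15], who showed that an added integrator can make a system stabilizable.

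## II. Feedforward Systems and Compensators

We consider the system

$$\dot x_i=f_i(x_i,x_{>i},u),\qquad i=1,\dots,r, \tag{1}$$

where $x=(x_1,\dots,x_r)\in\mathbb R^n$ is split into blocks, $x_{>i}=(x_{i+1},\dots,x_r)$, and $u\in\mathbb R^m$. The map $f$ is continuous, $f(0,0)=0$, and the diagonal terms are *nonexpansive*:

$$(x_i-x_i')^\top\big[f_i(x_i,x_{>i},u)-f_i(x_i',x_{>i},u)\big]\le0 \tag{2}$$

for all arguments.

In a *strict feedforward* system, $f_i$ does not depend on $x_i$, so (2) holds trivially. By the real Jordan form, the class also contains $\dot x_i=A_ix_i+\phi_i(x_{>i},u)$ when no eigenvalue of $A_i$ has positive real part. Solutions need not be unique, and our statements apply to all of them.

### A. State spaces and stability definitions

**Definition 1.** A *local stabilizer* is a continuous map $k:\mathbb R^n\to\mathbb R^m$, with $k(0)=0$, such that the origin of $\dot x=F(x):=f(x,k(x))$ is asymptotically stable.

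**Definition 2.** A *compensator of order $d$* is a controller

$$\dot\xi=h(x,\xi),\qquad u=\kappa(x,\xi),\qquad \xi\in\mathbb R^d,$$

with $h$ and $\kappa$ continuous. Let $\mathcal K\subset\mathbb R^d$ be a compact domain with smooth boundary and with $0$ in its interior. The compensator is *confined to $\mathcal K$* if $h(x,\xi)$ points strictly into $\mathcal K$ for all $x\in\mathbb R^n$ and $\xi\in\partial\mathcal K$. The origin is *GAS on $\mathbb R^n\times\mathcal K$* if there is $\beta\in\mathcal{KL}$ such that every solution starting in this set satisfies

$$|(x(t),\xi(t))|\le\beta(|(x(0),\xi(0))|,t),\qquad t\ge0 .$$

A static feedback is a confined compensator of order $0$.

### B. Converse Lyapunov function

**Lemma 1 ([16]).** *Let $\mathcal F$ be upper semicontinuous, with nonempty compact convex values, and let the origin of $\dot x\in\mathcal F(x)$ be asymptotically stable. Then the set $\mathcal R$ of states from which all solutions converge to the origin is open. Moreover, there is a smooth positive definite $V:\mathcal R\to[0,\infty)$, with compact sublevel sets, such that $\nabla V(x)^\top\zeta\le-V(x)$ for all $\zeta\in\mathcal F(x)$.*

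Applied to a closed loop with a confined compensator, Lemma 1 shows that GAS on $\mathbb R^n\times\mathcal K$ follows from two properties: stability of the origin, and convergence of all solutions that start in $\mathbb R^n\times\mathcal K$.

## III. Guided Forwarding Controllers

For $\varepsilon>0$ define the blockwise saturation and its range,

$$\operatorname{sat}(e)_i=\frac{e_i}{\max\{1,|e_i|/\varepsilon\}},\qquad \mathcal E=\{e:\ |e_i|\le\varepsilon \text{ for all } i\}.$$

The compensator state $\xi\in\mathbb R^n$, called the guide, never leaves the region in which the local law works. That law is evaluated at

$$\hat x=\xi+\operatorname{sat}(x-\xi). \tag{3}$$

### A. Guided Forwarding (GuiFo) Controller

**Theorem 1.** *Consider (1), (2) with a local stabilizer $k$. Let $V$ and $\mathcal R$ be given by Lemma 1 for $\dot x=F(x)$. Fix any $c>0$ and set $\mathcal K=\{V\le c\}$. For all sufficiently small $\varepsilon>0$, the compensator*

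$$\boxed{\;u=k(\hat x),\qquad \dot\xi=F(\hat x)+\operatorname{sat}(x-\xi)\;} \tag{4}$$

*is confined to $\mathcal K$, and the following hold for solutions with $\xi(0)\in\mathcal K$.*

1. *The origin is GAS on $\mathbb R^n\times\mathcal K$.*
2. *Along every solution, $u(t)=k(x(t))$ after a finite time $T$. If $\xi(0)=x(0)$, then $T=0$.*
3. *$|u(t)|\le\max_{\mathcal K+\mathcal E}|k|$, and this bound tends to zero as $(c,\varepsilon)\to0$.*

*Proof.* On the compact set $\partial\mathcal K$ we have $\nabla V^\top F\le-c$. By continuity, for small $\varepsilon$ we have $\mathcal K+\mathcal E\subset\mathcal R$ and

$$\nabla V(\xi)^\top\big[F(\xi+\eta)+\eta\big]<0\qquad\text{for all }\xi\in\partial\mathcal K,\ \eta\in\mathcal E. \tag{5}$$

Taking $\eta=\operatorname{sat}(x-\xi)$ shows that (4) is confined to $\mathcal K$. Hence $\hat x(t)\in\mathcal K+\mathcal E$, which gives item 3.

By (2), $x_i^\top\dot x_i\le|x_i|\,|f_i(0,x_{>i},u)|$. Descending induction on $i$ therefore excludes finite escape.

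The error $e=x-\xi$ satisfies

$$\dot e_i=f_i(x_i,x_{>i},u)-f_i(\hat x_i,\hat x_{>i},u)-\operatorname{sat}(e)_i. \tag{6}$$

Suppose that $|e_j|\le\varepsilon$ for all $j>i$ from some time on, which is vacuous for $i=r$. Then $\hat x_{>i}=x_{>i}$ exactly. Moreover, $x_i-\hat x_i=e_i-\operatorname{sat}(e)_i$ is a nonnegative multiple of $e_i$. If this vector is zero, the two $f_i$ terms in (6) cancel. Otherwise (2) applies to them. In both cases,

$$\frac12\frac{d}{dt}|e_i|^2\le-|e_i|\min\{|e_i|,\varepsilon\}. \tag{7}$$

Thus $|e_i|$ is nonincreasing and reaches $[0,\varepsilon]$ in finite time.

By descending induction, $\mathcal E$ is forward invariant for $e$ and is reached at a finite time $T$. From then on $\hat x=x$, which gives item 2, and

$$\dot x=F(x),\qquad \dot e=-e. \tag{8}$$

Since $x(T)\in\mathcal K+\mathcal E\subset\mathcal R$, both $x$ and $e$ converge to zero. Solutions starting near the origin have $T=0$, so (8) also gives stability. Item 1 follows. ∎

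Any compact subset of $\mathcal R$ lies in $\mathcal K$ when $c$ is large enough. On such a set, with $\xi(0)=x(0)$, the local design is retained without modification. Theorem 1 also yields an equivalence.

**Corollary 1.** *The system (1), (2) is globally stabilizable by confined compensators with arbitrarily small control if and only if some compensator with $\kappa(0,0)=0$ stabilizes it locally.*

*Proof.* Suppose that global compensators exist for arbitrarily small control bounds. Their equilibrium input $u_*=\kappa(0,0)$ is zero under the normalization that the control vanishes at the equilibrium, which we adopt in this corollary, so each of them is a local stabilizing compensator of the stated kind.

Conversely, a local compensator of order $d$ is a static local stabilizer for the plant augmented by $d$ integrators. The augmented plant again satisfies (1), (2), so Theorem 1 applies. By (6), the error in the added block stays zero if it starts at zero. The added integrators can therefore be replaced by their copies in the guide. What remains is a confined compensator of order $n+d$ with $\kappa(0,0)=0$. ∎

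The classical forwarding step adds integrations to a subsystem that has already been stabilized and need not satisfy (2). This case is covered as well.

**Corollary 2.** *Let (2) hold for $i<r$ only. Suppose that $f_r$ is $C^1$, that $x_r=0$ is globally asymptotically stable for $\dot x_r=f_r(x_r,0)$, and that $\partial f_r/\partial x_r(0,0)$ is Hurwitz. If (1) has a local stabilizer, then a confined compensator of order $n$ makes the origin GAS on $\mathbb R^n\times\mathcal K$.*

*Proof.* After a linear change of $x_r$, there are $R,\bar u>0$ such that, for $|u|\le\bar u$:

- the symmetric part of $\partial f_r/\partial x_r$ is negative definite on $|x_r|\le2R$;
- $x_r^\top f_r<0$ on $R\le|x_r|\le2R$.

Choose $c$ and $\varepsilon$ so small that $|k|\le\bar u$ and $|x_r|\le R$ on $\mathcal K+\mathcal E$. Keep the guide in (4), but apply $u=\chi(x_r)k(\hat x)$. Here $\chi$ is continuous with values in $[0,1]$, equals $1$ for $|x_r|\le R$, and vanishes for $|x_r|\ge2R$.

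Then $x_r$ enters the ball $|x_r|\le R$ and remains there. From that time on the proof of Theorem 1 applies, because it uses (2) for $i=r$ only on this ball. ∎

### B. Robust Forwarding (RoFo) Controller

Now consider

$$\dot x_i=f_i(x_i,x_{>i},u)+\Delta_i(t),\qquad |\Delta_i(t)|\le\bar\Delta_i(x_{>i},u), \tag{9}$$

where $\Delta$ is measurable and unknown. Each bound $\bar\Delta_i$ is continuous and vanishes at the origin, and its growth is unrestricted.

**Theorem 2.** *Let $f$ satisfy (2). Let $k$ be continuous with $k(0)=0$, and suppose that the origin of the differential inclusion (9) with $u=k(x)$ is asymptotically stable. Take $V$ and $\mathcal R$ from Lemma 1 for this inclusion. Then the conclusions of Theorem 1 hold, uniformly in $\Delta$ for item 1, with the compensator*

$$\boxed{\;u=k(\hat x),\qquad \dot\xi_i=F_i(\hat x)+\Big(1+\frac{\bar\Delta_i(\hat x_{>i},u)}{\varepsilon}\Big)\operatorname{sat}(x-\xi)_i\;} \tag{10}$$

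*Proof.* Denote the inclusion by $\dot x\in\mathcal F(x)$. The term added in (10) has norm at most $\bar\Delta_i(\hat x_{>i},u)$. Hence $\dot\xi\in\mathcal F(\xi+\eta)+\eta$, where $\eta=\operatorname{sat}(e)$. Since $\mathcal F$ is continuous, (5) holds for all these velocities when $\varepsilon$ is small. Confinement, the control bound, and the absence of finite escape follow as before.

Once $\hat x_{>i}=x_{>i}$, the plant and the guide involve the same value of $\bar\Delta_i$. Inequality (7) becomes

$$\frac12\frac{d}{dt}|e_i|^2\le\bar\Delta_i|e_i|-\Big(1+\frac{\bar\Delta_i}{\varepsilon}\Big)|e_i|\min\{|e_i|,\varepsilon\}.$$

For $|e_i|\ge\varepsilon$ the right side equals $-\varepsilon|e_i|$. So $\mathcal E$ is again forward invariant and is reached in finite time.

Afterwards $\dot x\in\mathcal F(x)$ with $x\in\mathcal R$, and

$$\frac{d}{dt}|e_i|\le-|e_i|+\bar\Delta_i(x_{>i},k(x))$$

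almost everywhere. The last term tends to zero with $x$. This gives convergence and stability, and Lemma 1 gives the uniform estimate. ∎

### C. On Forwarding Designs without Linearization

The controllers (4) and (10) involve no recursion, no hierarchy of saturation levels, and no integrals such as the sine integral in [1]. They evaluate the model only on $\mathcal K+\mathcal E$. Hence one compensator serves all plants of the class that agree there, for inputs in $k(\mathcal K+\mathcal E)$.

The local stabilizer is a hypothesis, and the next result shows why. The odd-power criterion [3] for backstepping has no mirror image in forwarding.

**Proposition 1.** *Consider the two systems*

$$\dot x_1=x_2\pm x_3,\qquad \dot x_2=x_3^5+x_4^2,\qquad \dot x_3=x_4,\qquad \dot x_4=u. \tag{11}$$

*With the plus sign, (4) achieves GAS with arbitrarily small control. With the minus sign, no feedback achieves even local asymptotic stability.*

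*Proof.* For the plus sign, let $\eta=(x_1,x_2+x_3,x_4)$ and $k=-\eta_1-3\eta_2-3\eta_3$. The linear part of the $\eta$-subsystem has characteristic polynomial $(s+1)^3$. Its only nonlinear term is $\dot x_2=(\eta_2-x_2)^5+\eta_3^2$.

On the center manifold, $\eta=O(|x_2|^5)$ and $\dot x_2=-x_2^5+O(|x_2|^9)$. Thus $k$ is a local stabilizer [17, Sec. 8.1], and Theorem 1 applies.

For the minus sign, let $P=x_3^4-x_3^5$ and $Q=x_2+x_1P$. For every input,

$$\dot Q=PQ+x_4^2+x_3^6+x_1\big(P'x_4-P^2\big),\qquad P'=\frac{dP}{dx_3}.$$

On a fixed neighborhood of the origin we have $P\ge0$, $|P'|\le5|x_3|^3$, and $P^2\le x_3^6$. Taking $|x_1|\le1/4$ there gives $\dot Q\ge PQ$. A solution that starts with $Q>0$ therefore cannot converge to zero without leaving this neighborhood. ∎

Neither linearization in (11) is stabilizable. The two systems have the same powers, and their perturbations have the same absolute values. No theorem whose hypotheses only bound those absolute values can therefore cover the stabilizable one.

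## IV. Deadbeat Parking with Guided Forwarding

Item 2 of Theorem 1 transfers finite-time convergence from the local law to the global one.

**Corollary 3.** *Suppose, in Theorem 1 or 2, that under $u=k(x)$ all solutions starting near the origin reach it in finite time. Then, under (4) or (10), the plant state reaches the origin in finite time from every $x(0)\in\mathbb R^n$ and $\xi(0)\in\mathcal K$.*

*Proof.* After time $T$ the plant follows the local closed loop and converges to zero. It thus enters the neighborhood on which convergence takes finite time. ∎

As an illustration, consider the Dubins vehicle with constant $v>0$:

$$\dot\rho=-v\cos\gamma,\qquad \dot\delta=\frac v\rho\sin\gamma,\qquad \dot\gamma=\frac v\rho\sin\gamma-\omega .$$

Set $\omega=(v/\rho)(\sin\gamma+u)$ and introduce the time scale $d\sigma=v\,dt/\rho$. Then

$$\frac{d\delta}{d\sigma}=\sin\gamma,\qquad \frac{d\gamma}{d\sigma}=-u,\qquad \frac{d\ln\rho}{d\sigma}=-\cos\gamma .$$

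The first two equations are in strict feedforward form. The law of [1, Thm. 3], established there for $|\gamma_0|<\pi/2$, is

$$k=\cos^2\gamma\,\big[(c_1+c_2)\sin\gamma+c_1c_2\,\delta\cos\gamma\big].$$

It places the eigenvalues of the linearization at $-c_1$ and $-c_2$.

**Corollary 4.** *Let $c_1,c_2>1$, and run (4) with this $k$ and $x=(\delta,\gamma)$ in the time scale $\sigma$. For all $\rho_0>0$, $(\delta_0,\gamma_0)\in\mathbb R^2$, and $\xi(0)\in\mathcal K$, there is a finite $t_1$ such that $(\rho,\delta,\gamma,\omega)\to0$ as $t\to t_1$.*

*Proof.* By Theorem 1, $\delta$, $\gamma$, and $u$ are $O(e^{-\alpha\sigma})$ for some $\alpha>1$. Hence $1-\cos\gamma$ is integrable in $\sigma$, and $\rho e^{\sigma}$ has a finite positive limit. It follows that $t_1=\int_0^\infty(\rho/v)\,d\sigma$ is finite and that $\omega=O(e^{(1-\alpha)\sigma})$. ∎

## V. Memory Required for Global Forwarding

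We now show that the guide cannot be removed in general, and that its dimension has the right order of growth. We use two lemmas. The first is a parametrized Borsuk–Ulam statement of the kind studied in [18], and we prove the version that we need. Throughout, degree means Brouwer degree.

**Lemma 2.** *Let $q\ge1$ and let $\mathcal O\subset S^q\times\mathbb R^q$ be open. Let $H:\mathcal O\to\mathbb R^q$ be continuous, with compact zero set, and suppose that $H(a,\cdot)$ has odd degree for every $a\in S^q$. Then $H$ vanishes at both $(a,\mu)$ and $(-a,\mu)$ for some $a$ and $\mu$.*

*Proof.* On $\mathcal P=\{(a,\mu,\mu'):(a,\mu),(-a,\mu')\in\mathcal O\}$ define

$$\hat H=\big(H(a,\mu),H(-a,\mu')\big).$$

Its zero set is compact. For fixed $a$, its degree is a product of two odd numbers. The free involution $\iota(a,\mu,\mu')=(-a,\mu',\mu)$ exchanges the two components of $\hat H$. So $\hat H$ defines a section of a rank-$2q$ vector bundle over $\mathcal P/\iota$.

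Suppose the conclusion fails. Then $\mu\ne\mu'$ on a relatively compact invariant neighborhood of the zero set. On this neighborhood, approximate the section by a smooth one that is transverse to zero. Its zero set lifts to a closed invariant $q$-manifold $M\subset\mathcal P$.

Over a regular value of the projection $M\to S^q$ lies an odd number of points, because the degree is odd. Thus $M/\iota\to\mathbb{RP}^q$ has nonzero degree modulo 2. The class $w\in H^1(M/\iota;\mathbb Z_2)$ of the double cover therefore satisfies $w^q\neq0$.

On the other hand, $(\mu-\mu')/|\mu-\mu'|$ is an equivariant map $M\to S^{q-1}$. So $w$ is pulled back from $\mathbb{RP}^{q-1}$, and $w^q=0$. This is a contradiction. ∎

**Lemma 3.** *Let $a\in\mathbb R^D$ be a unit vector, let $t\in[0,1]$, and suppose that*

$$\big|(|s|^2+1)s-2(a^\top s)a-ta\big|<\tfrac14 .$$

*Then $a^\top s\ne\frac12$. If $t=1$, then $a^\top s>\frac12$.*

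*Proof.* Write $s=\tau a+s^\perp$. The component orthogonal to $a$ gives $|s^\perp|<1/4$. The component along $a$ is

$$(\tau^2+|s^\perp|^2-1)\tau-t.$$

At $\tau=1/2$ this is less than $-11/32$. For $t=1$ and $\tau\le1/2$ it is at most $2/(3\sqrt3)-1<-1/2$. Both cases contradict the hypothesis. ∎

**Theorem 3.** *For every $n\ge7$ there is a $C^\infty$ strict feedforward system with $n$ states and $n$ inputs that has the following properties.*

1. *The linear law $u=x$ is a local stabilizer.*
2. *Every confined compensator that makes the origin GAS on $\mathbb R^n\times\mathcal K$ has order $d\ge\lfloor(n-4)/3\rfloor$.*

*In particular, no continuous static feedback stabilizes this system globally.*

*Proof.* In the system constructed below, some plant states act as controller memory near the origin and are frozen away from it.

**Step 1: The system.** Let $D=\lfloor(n-1)/3\rfloor\ge2$ and $N=n-1-D\ge2D$. By Whitney's theorem, $\mathbb{RP}^{D-1}$ embeds in $\mathbb R^{2D-2}$. So there is a smooth embedding

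$$j:\mathbb{RP}^{D-1}\times[0,1]\to S^{N-1}.$$

Fix a unit vector $a_0\in\mathbb R^D$. Choose a smooth symmetric-matrix function $A$ and a smooth vector function $B$ on $S^{N-1}$ such that

$$A(j([a],t))=2aa^\top,\qquad B(j([a],t))=ta_0 .$$

For $\nu\in S^{N-1}$ and $s\in\mathbb R^D$, put

$$G_\nu(s)=(|s|^2+1)s-A(\nu)s-B(\nu).$$

This is a gradient field in $s$. With $\ell(p)=e^{-1/|p|}$ for $p\in\mathbb R^N$ and $\ell(0)=0$, define

$$\Gamma(p,s)=\ell(p)^3\,G_{p/|p|}\big(s/\ell(p)\big),\qquad \Gamma(0,s)=|s|^2s .$$

The map $\Gamma$ is smooth, because $\ell$ is flat at $0$. Call a pair $(b,s)$ *settled* if $b\ne0$ and

$$\big|G_{b/|b|}\big(s/\ell(b)\big)\big|<\tfrac14 .$$

The state is $x=(z,y,b)$ and the input is $u=(s,\lambda,p)$, both in $\mathbb R^D\times\mathbb R\times\mathbb R^N$. The system is

$$\dot z=-\chi(y,b)\,\Gamma(p,s),\qquad \dot y=-\phi(b,u)\,\lambda,\qquad \dot b=-\psi(\lambda,p)\,p . \tag{12}$$

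The functions $\chi,\phi,\psi$ are smooth and nonnegative, and are positive exactly on the following open sets:

- $\chi>0$ where $y^2+|b|^2<1$;
- $\psi>0$ where $|p|>|\lambda|$;
- $\phi>0$ where $|b|<1$ and at least one of the following holds: (a) $|p|<|\lambda|$; (b) $b^\top p>0$ and $(b,s)$ is settled.

The system (12) is in strict feedforward form.

**Step 2: Local stability.** Let $u=x$ and $y(0)^2+|b(0)|^2<1$. Then $|y|$ is nonincreasing, and $b$ moves toward zero along a ray. So $(y,b)$ converges to some $(y^*,b^*)$.

For a constant $C$, we have $z^\top\Gamma(b,z)>0$ whenever $|z|>C\ell(b)$. Hence

$$|z(t)|\le\max\{|z(0)|,\,C\ell(b(0))\}.$$

The origin is therefore stable, and the solution is bounded.

On its compact invariant limit set, $\dot y=0$ and $\dot b=0$. This excludes $|b^*|>|y^*|$, where $\psi>0$, and $|b^*|<|y^*|$, where $\phi>0$.

Suppose that $|b^*|=|y^*|\ne0$. Then $z$ follows a gradient flow on the limit set, which therefore contains a critical point. At that point $(b^*,z)$ is settled. So $\phi>0$ and $\dot y\ne0$, a contradiction.

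Thus $(y^*,b^*)=0$. On the limit set $\dot z=-\chi(0,0)|z|^2z$, so this set is the origin. Item 1 follows.

**Step 3: A degree on a distant slice.** Let a compensator $(h,\kappa)$ of order $d$, confined to $\mathcal K$, achieve GAS. Let $V$ be a closed-loop Lyapunov function from Lemma 1.

The set $\mathcal K$ is contractible. To see this, take a sublevel set of $V$ in $\mathbb R^n\times\mathcal K$ that contains $\{0\}\times\mathcal K$. On it, approximate the closed-loop field by a smooth one that still points into $\mathcal K$ and decreases $V$ outside an arbitrarily small sublevel set. Its flow deforms $\{0\}\times\mathcal K$ into a Euclidean ball contained in $\mathbb R^n\times\mathcal K$. Projecting onto $\mathcal K$ gives a contraction.

From now on fix $z=0$ and $y=2$, so that $\chi=0$. Regard $h$, $(s,\lambda,p)=\kappa$, and $V$ as functions of $(b,\xi)\in\mathbb R^N\times\mathcal K$, and put

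$$X=(-\psi p,\ h).$$

For $|b|\ge1$ we have $\dot z=0$ and $\dot y=0$. Hence $\nabla V^\top X<0$ there.

Choose $c_0>\max_{|b|\le1}V$, and then $L>1$ such that $V>c_0$ for $|b|\ge L$. We claim that $X$ has odd degree on the interior of

$$\mathcal B=\{|b|\le L\}\times\mathcal K.$$

The argument is Krasnosel'skii's [19]. On a compact sublevel set of $V$ containing $\mathcal B$, approximate $X$ by a smooth field that still points into $\mathcal K$ and decreases $V$ for $|b|\ge1$. This does not change the degree. Let $\Phi_t$ be its flow.

No point of $\partial\mathcal B$ is fixed by $\Phi_t$ for $t>0$, and $\Phi_\tau(\mathcal B)\subset\operatorname{int}\mathcal B$ for large $\tau$. The homotopy $(\Phi_t-\mathrm{id})/t$ shows that the degree of $X$ equals that of $\Phi_\tau-\mathrm{id}$. Since $\mathcal B$ is contractible, the Lefschetz–Hopf theorem gives the value $\pm1$.

**Step 4: A degree on every ray.** Put $\theta=|p|-|\lambda|$. The zeros of $X$ are the points with $h=0$ and $\theta\le0$. The closed loop has no equilibrium with $y=2$, so $\phi>0$ at each of these points. Therefore

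$$\begin{aligned}
h=0,\ \theta\le0&\ \Longrightarrow\ |b|<1,\\
h=0,\ \theta=0&\ \Longrightarrow\ b^\top p>0\ \text{ and }(b,s)\text{ is settled.}
\end{aligned} \tag{13}$$

By compactness, there are $\eta,r_0\in(0,1)$ such that

$$h=0,\ |b|\le1,\ |\theta|\le\eta\ \Longrightarrow\ r_0<|b|<1\ \text{ and }\ b^\top p>0. \tag{14}$$

The open set

$$\Omega=\{|b|<1,\ \xi\in\operatorname{int}\mathcal K,\ \theta<\eta\}$$

contains all zeros of $X$. By confinement, (13), and (14), every point of $\partial\Omega$ with $h=0$ has $\theta=\eta$. At such a point $\psi>0$ and $b^\top p>0$. A linear homotopy from $(\psi p,h)$ then shows that

$$Y=\Big(\frac{\max\{\theta,0\}\,b}{\max\{|b|,r_0\}},\ h\Big)$$

has odd degree on $\Omega$.

Fix $\nu\in S^{N-1}$ and $0<\eta'<\eta$. The degree of $Y$ at the value $(\eta'\nu,0)$ is also odd, since the first component of $Y$ has norm $\eta$ on $\partial\Omega\cap\{h=0\}$.

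By (14), the solutions of $Y=(\eta'\nu,0)$ in $\Omega$ are the points with $b=r\nu$, $r_0<r<1$, $\theta=\eta'$, and $h=0$. Near them, use polar coordinates for $b$ and for the first component of $Y$. The map $Y$ then takes the form $(\nu',r,\xi)\mapsto(\nu',\theta,h)$, which preserves $\nu'$. By the reduction property of the degree, the map

$$H_\nu(r,\xi)=(\theta,h)(r\nu,\xi)\qquad\text{on}\qquad \mathcal Q=(r_0,1)\times\operatorname{int}\mathcal K\subset\mathbb R^{d+1}$$

has odd degree at $(\eta',0)$.

By (14) and confinement, we may let $\eta'$ decrease to $0$ without meeting a solution on $\partial\mathcal Q$. Hence **$H_\nu$ has odd degree at $0$ for every $\nu$.**

**Step 5: The antipodal contradiction.** For $\mu=(r,\xi)\in\overline{\mathcal Q}$, let $\hat s(\nu,\mu)$ be the value of $s/\ell(b)$ at $b=r\nu$. This function is continuous. By (13),

$$H_\nu(\mu)=0\ \Longrightarrow\ |G_\nu(\hat s(\nu,\mu))|<\tfrac14. \tag{15}$$

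For $a\in S^{D-1}$ let $\nu_a=j([a],0)$, so that $\nu_{-a}=\nu_a$. Define

$$\mathcal O=\big\{(a,\mu)\in S^{D-1}\times\mathcal Q:\ a^\top\hat s(\nu_a,\mu)>\tfrac12\big\},\qquad H(a,\mu)=H_{\nu_a}(\mu).$$

By (15) and Lemma 3, no zero of $H$ has $a^\top\hat s=1/2$. So the zero set of $H$ in $\mathcal O$ is compact. Since $S^{D-1}$ is connected, the degree of $H(a,\cdot)$ on the fiber of $\mathcal O$ does not depend on $a$.

To compute it, take $a=a_0$ and move $\nu$ along $j([a_0],t)$, $t\in[0,1]$. By Lemma 3, no zero crosses the boundary $a_0^\top\hat s=1/2$. At $t=1$, all zeros of $H_\nu$ satisfy $a_0^\top\hat s>1/2$. By Step 4, the degree is therefore odd.

Suppose that $q=d+1\le D-1$. Restrict $a$ to a great sphere $S^q\subset S^{D-1}$. Lemma 2 gives $a$ and $\mu$ such that $(a,\mu)$ and $(-a,\mu)$ both lie in $\mathcal O$. Since $\nu_{-a}=\nu_a$, the same vector $\hat s$ then satisfies

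$$a^\top\hat s>\tfrac12\qquad\text{and}\qquad -a^\top\hat s>\tfrac12,$$

which is impossible. Hence $d\ge D-1=\lfloor(n-4)/3\rfloor$. ∎

Theorems 1 and 3 place the worst-case order of a confined compensator between $\lfloor(n-4)/3\rfloor$ and $n$, over $n$-dimensional strict feedforward systems that have a local stabilizer.

The lower bound does not address compensators of positive order that are not confined. The system (12) has many inputs and is neither analytic nor affine in the control. We do not settle whether static feedback suffices in those narrower classes.

## References

[1] M. Krstić, V. Todorovski, K. H. Kim, and A. Astolfi, "Integrator forwarding design for unicycles with constant and actuated velocity in polar coordinates," arXiv:2509.25579, 2025.

[2] M. Krstić, K. H. Kim, and V. Todorovski, "Half-global deadbeat parking for Dubins vehicle," arXiv:2509.25571, 2025.

[3] C. Qian and W. Lin, "Non-Lipschitz continuous stabilizers for nonlinear systems with uncontrollable unstable linearization," *Systems Control Lett.*, vol. 42, 2001.

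[4] A. R. Teel, "A nonlinear small gain theorem for the analysis of control systems with saturation," *IEEE Trans. Automat. Control*, vol. 41, 1996.

[5] F. Mazenc and L. Praly, "Adding integrations, saturated controls, and stabilization for feedforward systems," *IEEE Trans. Automat. Control*, vol. 41, 1996.

[6] R. Sepulchre, M. Janković, and P. V. Kokotović, "Integrator forwarding: A new recursive nonlinear robust design," *Automatica*, vol. 33, 1997.

[7] M. Krstić, "Feedback linearizability and explicit integrator forwarding controllers for classes of feedforward systems," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[8] L. Marconi and A. Isidori, "Robust global stabilization of a class of uncertain feedforward nonlinear systems," *Systems Control Lett.*, vol. 41, 2000.

[9] L. Praly, D. Carnevale, and A. Astolfi, "Integrator forwarding via dynamic scaling," in *Proc. IEEE Conf. Decision and Control*, 2010.

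[10] M. S. Benachour, V. Andrieu, L. Praly, and H. Hammouri, "Adding an integration with prescribed local behavior," in *Proc. IEEE Conf. Decision and Control*, 2011.

[11] J. Tsinias and M. P. Tzamtzi, "An explicit formula of bounded feedback stabilizers for feedforward systems," *Systems Control Lett.*, vol. 43, 2001.

[12] S. Ding, C. Qian, S. Li, and Q. Li, "Global stabilization of a class of upper-triangular systems with unbounded or uncontrollable linearizations," *Int. J. Robust Nonlinear Control*, vol. 21, 2011.

[13] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[14] A. R. Teel and N. Kapoor, "Uniting local and global controllers," in *Proc. European Control Conf.*, 1997.

[15] J.-M. Coron and L. Praly, "Adding an integrator for the stabilization problem," *Systems Control Lett.*, vol. 17, 1991.

[16] A. R. Teel and L. Praly, "A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions," *ESAIM Control Optim. Calc. Var.*, vol. 5, 2000.

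[17] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[18] T. Schick, R. S. Simon, S. Spież, and H. Toruńczyk, "A parametrized version of the Borsuk–Ulam theorem," *Bull. London Math. Soc.*, vol. 43, 2011.

[19] M. A. Krasnosel'skii and P. P. Zabreiko, *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.
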